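# Correspondence-free Learning from Delayed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

*We study how well an action-reward mapping can be learned from random actions when the rewards arrive anonymously, after delays that may depend on the history. For $N$ input channels and $T$ time steps, a delay of at most one step already makes the minimax error of order $(N/T)^{1/4}$. More generally, we determine the minimax error up to absolute constants for every noise level and every bound $\omega(L)\geq 1$ on the expected number of rewards that leave a window of length $L$. Learning is possible exactly when $\omega(L)/\sqrt L$ gets arbitrarily small. In particular, a bound on the $q$th moment of the delay suffices if and only if $q\geq 1/2$.*

## 1 Introduction

Methods for learning without correspondences usually start from independent groups of inputs and outputs, where only the pairing inside each group is lost [1], [2], [8]. Jonsson and Felsberg [8] proposed to treat delayed rewards in this way, by letting the actions and rewards in a time window form a group. Rewards that cross the border of a window then become outliers. Their analysis takes outliers to be independent, but a reward waiting in a queue is delayed because of what happened earlier. In this paper, we ask how badly the rewards can be delayed, and how long the windows should be, when such dependence is allowed.

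The closest result is due to Chen et al. [4], who treat general graphs of candidate correspondences. For time windows of bounded width they obtain the usual rate $T^{-1/2}$, provided that the hidden matching is independent of the sample. They also show that a sample-dependent graph with $O(T^{3/2})$ edges can prevent learning. Neither result covers a fixed window with a sample-dependent matching. Anonymous delays have also been studied for bandits [11], [12], where the learner minimizes regret and can repeat an action until its rewards have arrived. In traffic analysis, counts over long windows are used to decide whether one stream is a delayed copy of another [3], [5]. The exponent $1/2$ is known from matchings of two independent Poisson processes on the line, where it is the critical moment of the matching distance [7].

We determine the minimax error of the learning problem. The rate $T^{-1/2}$ is lost even if the only disorder consists of swaps of neighbouring rewards. The correct rate is then $T^{-1/4}$, and the method of [8] attains it with windows of length $\sqrt T$. The lower bounds rest on two queues that hide a weak signal at very little cost in delay. They borrow two devices from battery policies for private metering [9]: tracking a conditional distribution of the stored amount, and splitting a sum according to a conditional law. The upper bound uses the median of means over a net of directions [10].

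Sect. 2 defines the problem and the estimator. The results are stated and proved in Sect. 3, and two examples are worked out in Sect. 4.

## 2 Learning from Delayed Rewards

### 2.1 Notation and Problem Formulation

Let $(x_t,y_t)$, $t\in\mathbb Z$, be i.i.d. The *action* $x_t\in\mathcal X$ has a distribution $\mu$ known to the learner. Its outcome $y_t$ is either a *reward* in $\mathcal Y$ or nothing. A reward earned at time $t$ arrives at time $t+D_t$, where $D_t\in\{0,1,2,\dots\}$. For $t=1,\dots,T$, the learner sees $x_t$ and the multiset of rewards arriving at time $t$, but not their origins.

We make two assumptions about the delays:

- All $D_t$ have the same distribution, that of a variable $D$.
- The observations up to time $t$ are independent of $(x_j,y_j)_{j>t}$.

Otherwise, the delays may depend on the actions, on the rewards and on each other in any way. We measure their size by

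$$o(L)=\mathrm E\min(D,L). \qquad (1)$$

A *window* $I$ is a set of $L$ consecutive times. Its *outliers* are the rewards that are earned in $I$ and arrive later, or are earned earlier and arrive in $I$. For a given delay $j$, exactly $\min(j,L)$ starting times produce an outlier of each kind. Hence the number $O_I$ of outliers satisfies

$$\mathrm E\,O_I\le 2\,o(L). \qquad (2)$$

### 2.2 Channel Representations

Actions and rewards are encoded as channel vectors [6], $\mathbf a=\mathrm{enc}(x)\in\mathbb R^N$ and $\mathbf u=\mathrm{enc}(y)\in\mathbb R^M$, with $\mathbf u=0$ when there is no reward. We assume that the $N\geq3$ input channels are bounded and linearly independent functions on $\mathcal X$. We also assume that $\|\mathbf u\|_1\le1$, and that some reward has an encoding $\mathbf u^*$ of Euclidean norm at least $1/2$. The B-spline channels of [8] have these properties.

For a window $I$, let $\bar{\mathbf a}_I$ be the sum of the encoded actions, and $\bar{\mathbf u}_I$ the sum of the encoded rewards *arriving* in $I$. The method of [8] is

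$$\min_{\mathbf C}\sum_I\|\mathbf C\bar{\mathbf a}_I-\bar{\mathbf u}_I\|^2 . \qquad (3)$$

### 2.3 Solution Method

With unbounded delays, a few windows may contain most of the outliers. We therefore replace (3) by a robust method that works in rounds. A round takes a pilot matrix $\mathbf C_0$ and integers $L,B\geq1$. It divides $16NBL$ consecutive steps into $8N$ groups, each consisting of $B$ pairs $(I,I')$ of windows.

Let $V\subset L^2(\mu)$ be the span of the input channels. Choose a $1/2$-net $\mathcal N$ of its unit sphere with $|\mathcal N|\le5^N$. For $v\in\mathcal N$, put $v'=v\,1\{|v|\le\sqrt L\}$. Let $S_j$ be the sum of $v'(x_t)-\mathrm Ev'$ over the first $j$ steps of $I$. Let $\nu$ be the first $j$ with $|S_j|>2\sqrt L$, or $L$ if there is none.

For $\xi\in\{\pm1\}^M$, put $\hat e_I=\xi^{\mathrm T}(\bar{\mathbf u}_I-\mathbf C_0\bar{\mathbf a}_I)$ and compute, for each pair of windows,

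$$\hat Z=\frac{S_\nu}{\mathrm E\nu}\,(\hat e_I-\hat e_{I'})+\frac{\mathrm Ev'}{L}\,\hat e_I . \qquad (4)$$

Average $\hat Z$ within each group, take a median of the $8N$ averages, and add $\int v'\,\xi^{\mathrm T}\mathbf C_0\mathbf a\,d\mu$. Call the result $F_\xi(v)$. Let $\hat g_\xi\in V$ minimize $\max_{v\in\mathcal N}|F_\xi(v)-\langle v,g\rangle|$ over $g\in V$. The round returns a matrix $\hat{\mathbf C}$ with

$$\hat{\mathbf C}\mathbf a=\operatorname{avg}_\xi\ \xi\,\hat g_\xi(x), \qquad (5)$$

where the average is over all sign vectors. Stopping at $\nu$ limits the influence of every outlier without introducing a bias.

## 3 Minimax Properties

### 3.1 The Ordered Problem

As in [8], the target is the matrix that known correspondences would give in the limit,

$$\mathbf C_{\mathrm c}\in\arg\min_{\mathbf C}\mathrm E\|\mathbf C\mathbf a-\mathbf u\|^2 .$$

Errors are measured by $\|\mathbf C\|_\mu=(\mathrm E\|\mathbf C\mathbf a\|^2)^{1/2}$. Note that $\|\mathbf C_{\mathrm c}\|_\mu\le1$. Given $\sigma\in[0,1]$ and a class of delays, the minimax error is

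$$R=\sup_\mu\ \inf_{\hat{\mathbf C}}\ \sup\ \mathrm E\|\hat{\mathbf C}-\mathbf C_{\mathrm c}\|_\mu .$$

The inner supremum is over the delays in the class and over all reward distributions with $\mathrm E\|\mathbf C_{\mathrm c}\mathbf a-\mathbf u\|^2\le\sigma^2$. Thus $\sigma$ covers both noise and approximation error, and $\sigma=1$ is no restriction.

For comparison, suppose that the triples $(x_t,y_t,D_t)$ are i.i.d. and that $D\le1$. Then $\mathrm{Cov}(\bar{\mathbf u}_{\{t,t+1\}},\mathbf a_t)=\mathrm{Cov}(\mathbf u_t,\mathbf a_t)$, and empirical moments give $\mathbf C_{\mathrm c}$ at the rate $T^{-1/2}$.

### 3.2 The Delayed Problem

Put $n=T/N$ and assume $n\geq1$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless otherwise stated.

**Theorem 1** *For $\sigma=1$ and the class of delays with $D\le1$,*

$$R\asymp n^{-1/4}.$$

*The lower bound also holds when every action earns one of two rewards, with encodings at distance at least $1/2$, and the reward sequence is only shifted by one step and altered by disjoint swaps of neighbours.*

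**Theorem 2** *Let $\omega\geq1$ be nondecreasing. For the class of delays with $o(L)\le\omega(L)$ for all $L$, we have $R\asymp\min(1,\Phi)$, where*

$$\Phi=\min_{L=1,\dots,\lfloor n\rfloor}\left(\frac{\omega(L)}{\sqrt L}+\sigma\sqrt{\frac Ln}\right). \qquad (6)$$

**Theorem 3** *Let $\tau\geq1$ and $0<q\le1$. For the class of delays with $\mathrm ED^q\le\tau^q$, and with constants depending only on $q$,*

$$R\asymp\begin{cases}\min\left\{1,\ \tau^qn^{\frac12-q}+\sqrt\tau\,(\sigma^2/n)^{\frac{2q-1}{4q}}\right\}, & q>1/2,\\[2pt] \min\{1,\ \sqrt\tau/\log(2n)\}, & q=1/2,\\[2pt] 1, & q<1/2.\end{cases}$$

We first discuss what these results mean. One might expect it to be enough that the outliers form a small fraction of each window. By Theorem 2, however, $R\to0$ as $T\to\infty$ if and only if $\inf_L\omega(L)/\sqrt L=0$. The information about the mapping lies in fluctuations of size $\sqrt L$, and dependent outliers can cancel these.

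For a bounded mean delay, the error is $\tau n^{-1/2}+\sqrt{\tau\sigma}\,n^{-1/4}$, capped at one. The slow rate thus comes from delay and noise together. Informally, the *probability* that a single reward is being held back can absorb a signal of size $\Delta$ for about $\Delta^{-2}$ steps. Each such period reveals information of order $\Delta^2$, so about $\Delta^{-4}$ steps are needed.

Sect. 3.3 proves the upper bounds, and Sects. 3.4–3.6 prove the lower bounds.

### 3.3 Proof of the Upper Bounds

**Lemma 1** *There is an absolute constant $c_1$ such that, if $\mathbf C_0$ is computed from observations made before the round,*

$$\mathrm E\|\hat{\mathbf C}-\mathbf C_{\mathrm c}\|_\mu\le c_1\left(\frac{1+o(L)}{\sqrt L}+\frac{\sigma+\mathrm E\|\mathbf C_0-\mathbf C_{\mathrm c}\|_\mu}{\sqrt B}\right).$$

*Proof.* Condition on $\mathbf C_0$. This does not change the law of the pairs $(x_t,y_t)$ in the round. Fix $\xi$, and put $e_t=\xi^{\mathrm T}(\mathbf u_t-\mathbf C_0\mathbf a_t)$ and $\sigma_\xi^2=\mathrm Ee_t^2$. Let $Z$ be (4) with each $\hat e_I$ replaced by the undelayed sum $\bar e_I=\sum_{t\in I}e_t$. The variables $Z$ from different pairs of windows are independent.

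Kolmogorov's inequality gives $\mathrm E\nu\geq3L/4$. The increments of $S$ are at most $2\sqrt L$ in absolute value, so $|S_\nu|\le4\sqrt L$ and $|S_\nu/\mathrm E\nu|\le6/\sqrt L$. Since $\nu$ is a bounded stopping time, $\mathrm ES_\nu=0$ and $\mathrm E[S_\nu\bar e_I]=\mathrm E\nu\cdot\mathrm{Cov}(v',e)$. Moreover, $\bar e_{I'}$ is independent of $S_\nu$, and $|\hat e_I-\bar e_I|\le O_I$. It follows that

$$\mathrm EZ=\mathrm E[v'e],\qquad(\mathrm EZ^2)^{1/2}\le(6\sqrt2+1)\sigma_\xi\le10\sigma_\xi,\qquad|\hat Z-Z|\le\frac{7(O_I+O_{I'})}{\sqrt L}. \qquad (7)$$

For each $v$, consider the absolute deviations of the $8N$ group averages of $Z$ from $\mathrm EZ$, and take the $2N$th largest. Let $\Gamma_\xi$ be the maximum of this number over $\mathcal N$. Chebyshev's inequality and a union bound over $v$ and over sets of $2N$ groups give

$$\mathrm P\big(\Gamma_\xi>10\lambda\sigma_\xi/\sqrt B\big)\le5^N2^{8N}\lambda^{-4N}=(1280/\lambda^4)^N .$$

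Hence $\mathrm E\Gamma_\xi^2\lesssim\sigma_\xi^2/B$.

Let $\bar O$ be the average of $O_I$ over all windows of the round. By (7), the delays change the group averages by at most $14\bar O/\sqrt L$ on average. Fewer than $2N$ of them therefore change by more than $56\bar O/\sqrt L$. So for every $v$, more than half of the observed group averages lie within $\Gamma_\xi+56\bar O/\sqrt L$ of $\mathrm E[v'e]$, and their median does too.

Put $g_\xi=\xi^{\mathrm T}\mathbf C_{\mathrm c}\mathbf a$. The normal equations give $\langle v,g_\xi\rangle=\mathrm E[v\,\xi^{\mathrm T}\mathbf u]$. Since $|\xi^{\mathrm T}\mathbf u|\le1$ and $\mathrm E|v-v'|\le1/\sqrt L$,

$$\max_{v\in\mathcal N}|F_\xi(v)-\langle v,g_\xi\rangle|\le\eta_\xi:=\Gamma_\xi+(56\bar O+1)/\sqrt L .$$

Thus $|\langle v,\hat g_\xi-g_\xi\rangle|\le2\eta_\xi$ on the net, and $\|\hat g_\xi-g_\xi\|\le4\eta_\xi$. We have $\mathbf C_{\mathrm c}\mathbf a=\operatorname{avg}_\xi\xi g_\xi$, and the coordinates of $\xi$ are orthonormal. Bessel's inequality applied to (5) gives

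$$\|\hat{\mathbf C}-\mathbf C_{\mathrm c}\|_\mu\le4(\operatorname{avg}_\xi\Gamma_\xi^2)^{1/2}+4(56\bar O+1)/\sqrt L .$$

Finally, $\operatorname{avg}_\xi\sigma_\xi^2=\mathrm E\|\mathbf u-\mathbf C_0\mathbf a\|^2\le\sigma^2+\|\mathbf C_0-\mathbf C_{\mathrm c}\|_\mu^2$. Take expectations, first given $\mathbf C_0$ and then overall, and use (2). ∎

*Theorems 1 and 2.* Let $L^*$ attain (6), and put $B_0=\lceil4c_1^2\rceil$. The zero matrix has error at most one. This settles the case $L^*<32B_0$, in which $\Phi\gtrsim1$.

Otherwise, let $L$ be the largest power of two not exceeding $L^*/(32B_0)$, and put $B=\lfloor n/(32L)\rfloor\geq B_0$. Run consecutive rounds with window lengths $1,2,4,\dots,L$. Start from the zero matrix and use each result as the next pilot. This takes at most $32NBL\le T$ steps. By Lemma 1, the expected error $\varepsilon_i$ after the round with length $2^i$ satisfies

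$$\varepsilon_i\le2c_1\omega(L)2^{-i/2}+c_1\sigma/\sqrt B+\varepsilon_{i-1}/2,\qquad\varepsilon_{-1}\le1 .$$

Summing the geometric series, the final error is $\lesssim\omega(L)/\sqrt L+\sigma/\sqrt B\lesssim\Phi$. Theorem 1 is the case $\omega\equiv1$, with the length $\lfloor\sqrt n\rfloor$ in (6).

*Theorem 3.* For $q>1/2$, apply Theorem 2 with $\omega(L)=\tau^qL^{1-q}$. Choose $L=\lfloor\min\{n,\tau(n/\sigma^2)^{1/(2q)}\}\rfloor$. The second term of (6) is then at most the first, which has the claimed order.

For $0<q<1$, splitting the sum below at $2^j=D$ shows that

$$\mathrm ED^q\asymp\sum_{j\geq0}2^{j(q-1)}o(2^j). \qquad (8)$$

Let $q=1/2$ and $n\geq256$. For each $L=2^j\le\sqrt n$, run one round with pilot zero and $B=\lfloor\sqrt n/16\rfloor$, reusing the data. Average the resulting matrices. By Lemma 1 and (8), the error is $\lesssim(1+\sqrt\tau)/\log n+n^{-1/4}\lesssim\sqrt\tau/\log n$. The zero matrix covers the remaining cases. ∎

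### 3.4 A Family of Hard Problems

Put $J=\lfloor(N-1)/2\rfloor\geq N/4$. Choose $2J+1$ actions with linearly independent channel vectors. Call one of them *idle*, and label the others $(j,\pm)$, $j=1,\dots,J$. Give the idle action probability $1-\epsilon$ and each of the others probability $\epsilon/(2J)$.

For $\theta\in\{\pm1\}^J$, the *sign* of step $t$ is $s_t=\pm\theta_j$ if $x_t=(j,\pm)$, and $s_t=0$ if $x_t$ is idle. The idle action is never rewarded. An action of sign $\pm1$ earns the reward encoded by $\mathbf u^*$ with probability

$$p_\pm=\bar p\pm\Delta/2,\qquad\bar p\in[1/4,1/2].$$

We write $y_t=1$ if a reward is earned and $y_t=0$ otherwise, and let $r_t$ be the number of rewards arriving at time $t$. Unrewarded actions are assigned the delay zero.

By linear independence, the target $\mathbf C_\theta$ reproduces $\mathrm E[\mathbf u\mid x]$ exactly. If $H$ denotes the fraction of coordinates in which two sign vectors differ, then

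$$\|\mathbf C_\theta-\mathbf C_{\theta'}\|_\mu=\|\mathbf u^*\|\,\Delta\sqrt{\epsilon H(\theta,\theta')}. \qquad (9)$$

**Lemma 2** *Suppose that for each $\theta$ there are delays with the following properties. Always $r_t\in\{0,1\}$, and $r_t=0$ on idle steps. On other steps, $\mathrm P(r_t=1\mid\mathcal H_t)=\bar p+\kappa_t$ for some $\sigma$-field $\mathcal H_t$ containing $x_1,\dots,x_t,r_1,\dots,r_{t-1}$. With $\kappa_t=0$ on idle steps, $\mathrm E\kappa_t^2\le1/(200n)$. Then every estimator has expected error at least $\Delta\sqrt\epsilon/16$ for some $\theta$.*

*Proof.* Let $P_0$ be the law of the observations when the non-idle steps have independent Bernoulli$(\bar p)$ arrivals. Relative entropy is convex, and between Bernoulli$(\bar p+\kappa)$ and Bernoulli$(\bar p)$ it is at most $\kappa^2/(\bar p(1-\bar p))$. The chain rule therefore gives

$$\mathrm{KL}(P_\theta\|P_0)\le\tfrac{16}3\textstyle\sum_t\mathrm E\kappa_t^2\le N/32\le J/8 .$$

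Let $\theta$ be uniform. Its coordinates are independent, so their mutual informations with the data sum to at most $J/8$. By the inequalities of Fano and Pinsker, guessing a fair bit with error probability $e$ requires information at least $2(1/2-e)^2$. Hence $\mathrm EH(\hat\theta,\theta)\geq1/4$ for every estimator $\hat\theta$.

Given $\hat{\mathbf C}$, let $\mathbf C_{\hat\theta}$ be the closest target. Then $\|\hat{\mathbf C}-\mathbf C_\theta\|_\mu\geq\frac12\|\mathbf C_{\hat\theta}-\mathbf C_\theta\|_\mu$. The claim follows from (9) and $\sqrt H\geq H$. ∎

Both queues below are stationary Markov chains driven by the i.i.d. triples $(x_t,s_t,y_t)$ and fresh coin flips. They therefore extend to all $t\in\mathbb Z$ and satisfy the assumptions of Sect. 2.1.

### 3.5 Proof of the Lower Bound in Theorem 1

Take $\epsilon=1$, $\bar p=1/2$, $A=10^4$ and $\Delta=n^{-1/4}/(2A)$.

*The queue.* A buffer holds one symbol, 0 or 1. In a normal step it emits this symbol as $r_t$ and stores $y_t$. There is one exception. If $y_t=1$ and the buffer holds a 0 that has not yet been overtaken, then with probability $\alpha$ the new 1 *overtakes*: it is emitted at once and the 0 stays.

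Every 1 is delayed by at most one step. Moreover, $(r_{t+1})$ arises from $(y_t)$ by disjoint swaps of neighbours. If 0 is read as a second kind of reward, (9) holds with the distance between the encodings in place of $\|\mathbf u^*\|$. The construction therefore covers both statements of the theorem.

The queue tracks two conditional probabilities, given their initial values and the past actions, signs and emitted symbols. These are the probability $h$ that the buffer holds a 1, and the probability $g$ that it holds an overtaken 0. Write $h=(14+\zeta)/32$ and $m=1-\zeta^2$. We will keep the state in the compact set

$$m\geq A\Delta/2,\qquad0\le g\le1/4. \qquad (10)$$

At a step with sign $s$, put

$$p=\frac12+\frac{s\Delta}2,\qquad\kappa=\frac{A\Delta^2\zeta}m,\qquad\rho=\frac12+\kappa,\qquad\alpha=\frac{\rho-h}{(1-h-g)\,p}.$$

On (10) we have $|\kappa|\le2\Delta\le10^{-4}$, $0<\rho-h<0.1$ and $(1-h-g)p>0.12$. Thus $\alpha$ is a probability. The conditional probability of $r_t=1$ is $h+\alpha(1-h-g)p=\rho$, whatever the current action is. Bayes' rule gives the new state:

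$$\begin{aligned}r_t=1:&\quad h'=hp/\rho,&& g'=(\rho-h)/\rho,\\ r_t=0:&\quad1-h'=(1-h)(1-p)/(1-\rho),&& g'=0.\end{aligned} \qquad (11)$$

*Stationarity.* In both cases $0\le g'\le1/4$, and $h'-h$ equals $p-\rho$ times a factor in $(0,1.2]$. Since $|p-\rho|\le2.5\Delta$, we get $|\zeta'-\zeta|\le100\Delta$. Along this step, $1-\zeta^2$ changes by at most $300\Delta$.

If $m\geq A\Delta$, the new state therefore satisfies (10). If $m<A\Delta\le1/2$, then $|\zeta|>1/2$ and $|\kappa|>\Delta/2$. In this case $p-\rho$ and $\zeta$ have opposite signs, so $|\zeta|$ decreases. Hence (10) is invariant.

The maps (11) and their probabilities are continuous on this compact set, so the Krylov–Bogoliubov theorem gives an invariant law for $(\zeta,g)$. We start from this law and draw the initial buffer according to $(h,g)$. The whole queue is then stationary.

*The size of $\kappa$.* Averaging (11) over $r_t$ gives $h+p-\rho$. Averaging also over $s$ gives $\mathrm E[\zeta'-\zeta\mid\zeta]=-32\kappa$. Let $U(\zeta)=-\log(1-\zeta^2)$. Then $U'(\zeta)=2\zeta/m$. Between $\zeta$ and $\zeta'$ we have $U''\le16/m^2$, because $300\Delta\le m/2$. Stationarity and Taylor's formula give

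$$0=\mathrm E[U(\zeta')-U(\zeta)]\le A\Delta^2\,\mathrm E\,\frac{8-64\zeta^2}{m^2}.$$

Separating the cases $\zeta^2\le1/2$ and $\zeta^2>1/2$ shows that $1/m^2\le4+2\zeta^2/m^2$. It follows that $\mathrm E[\zeta^2/m^2]\le2/3$, and so

$$\mathrm E\kappa^2\le A^2\Delta^4\le1/(200n).$$

Lemma 2 gives $R\geq\Delta/16$. ∎

### 3.6 Proof of the Lower Bounds in Theorems 2 and 3

For longer delays we need a queue that produces few outliers at all window lengths simultaneously.

**Lemma 3** *There is an absolute constant $c_2\geq1$ with the following property. Let $0<\delta\le1$ and $\Lambda=n\min(1,\delta^2/\sigma^2)$, with $\Lambda=n$ if $\sigma=0$. Then $R\geq\delta/16$ for the class of delays with*

$$o(\ell)\le c_2\,\delta\sqrt{\min(\ell,\Lambda)}\quad\text{for all }\ell. \qquad (12)$$

*Proof.* Let $\varphi_\pm(z)=1-p_\pm+p_\pm z$. We first choose the parameters so that $\Delta\sqrt\epsilon=\delta$, together with two probability generating functions $\gamma_\pm$ such that

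$$\varphi_+\gamma_-=\varphi_-\gamma_+,\qquad\gamma_\pm'(1)\le9\Delta. \qquad (13)$$

If $\sigma<6\delta$, take $\epsilon=\delta^2$, $p_+=1$, $p_-=0$, $\gamma_+=z$ and $\gamma_-=1$. The ordered problem then has zero residual.

If $\sigma\geq6\delta$, take $\epsilon=\sigma^2$, $\bar p=1/4$ and $\Delta=\delta/\sigma\le1/6$. The mean squared residual is at most $\epsilon=\sigma^2$. With $\lambda_\pm=p_\pm/(1-p_\pm)\le1/2$, let

$$\gamma_+(z)\propto\frac{1-\lambda_-z}{1-\lambda_+z},\qquad\gamma_-(z)\propto\frac{1-\lambda_-^2z^2}{1-\lambda_+^2z^2},$$

normalized at $z=1$. Both have nonnegative coefficients, since $\lambda_+>\lambda_-$. The identity in (13) follows from $\varphi_\pm\propto1+\lambda_\pm z$. Since $p_+\le1/3$,

$$\gamma_+'(1)=\frac{p_+}{1-2p_+}-\frac{p_-}{1-2p_-}\le9\Delta,\qquad\gamma_-'(1)=\gamma_+'(1)-\Delta .$$

In both cases $\Delta\sqrt n\le6\sqrt\Lambda$.

If $25\delta\sqrt n<1$, use no delays. Then $\mathrm E\kappa_t^2=\delta^2/4$, and Lemma 2 applies. Otherwise put $K=\lceil25\delta\sqrt n\rceil\le50\delta\sqrt n$.

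*The walk.* Let $w(k)=K+1-|k-K|$, and let $\pi\propto w^2$ on $\{0,\dots,2K\}$. A walk $k_t$ on this set rests on idle steps. On a step with sign $s=\pm1$, it moves from $k$ to $k+s$ with probability $(1-b)/2$ and otherwise rests, where

$$b=b(k,s)=1-\min\{1,w(k+s)^2/w(k)^2\}\le2/w(k).$$

Its coin flips are independent of the rewards. The walk is reversible with respect to $\pi$, and we take $k_0\sim\pi$. Since $\sum_kw(k)^2\geq K^2(2K+1)/3$,

$$\mathrm E_\pi(2/w)^2\le12/K^2. \qquad (14)$$

*The queue.* Place a box between each two neighbouring sites. Boxes to the left of the walk have type $+$, and the others have type $-$. Given $k_0$, the boxes initially hold independent numbers of rewards, with laws $\gamma_\pm$ according to type.

If the walk rests, the current reward, if any, is delivered at once. A move with sign $s$ crosses a box of type $-s$ and changes its type to $s$. In that case we add $y_t$ to the box and split the total into a new content and an output $r_t\in\{0,1\}$. The split follows the conditional law of two independent variables with laws $\gamma_s$ and $\varphi_{-s}$, given their sum. Each box delivers its oldest reward first.

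Condition on $k_0$ and on all subsequent actions, signs and positions. We claim that after every step, the box contents and all outputs so far are independent. Each box has the law given by its type. A non-idle step with sign $s$ has output law $\varphi_s$ if the walk rested, and $\varphi_{-s}$ if it moved.

This follows by induction. At a move, the total has generating function $\gamma_{-s}\varphi_s$ and is independent of the other boxes and the earlier outputs. By (13), this function equals $\gamma_s\varphi_{-s}$, so the split produces two independent variables with the stated laws. In particular, the queue is stationary.

*The information.* Let $\mathcal H_t$ be generated by $x_t$, $s_t$, and the earlier actions, signs, positions and outputs. On a non-idle step, the claim gives

$$\mathrm P(r_t=1\mid\mathcal H_t)=\tfrac{1+b}2\,p_s+\tfrac{1-b}2\,p_{-s}=\bar p+sb\Delta/2 .$$

By (14), $\mathrm E\kappa_t^2\le3\delta^2/K^2\le1/(200n)$. Lemma 2 gives the error bound $\delta/16$.

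*The delays.* By stationarity, $o(\ell)$ is the expected number of rewards earned in steps $1,\dots,\ell$ and still waiting after step $\ell$. All of them lie in boxes crossed during these steps. The number of such boxes is at most $\min\{2K,\,2\max_{0\le t\le\ell}|k_t-k_0|\}$.

The martingale part of the walk has increments of variance at most $\epsilon$. By (14), the expected absolute drift per step is at most $(\epsilon/4)\mathrm E_\pi(2/w)\le\epsilon/K$. Doob's inequality now bounds the expected number of crossed boxes by

$$\min\{2K,\ 4\sqrt{\epsilon\ell}+2\epsilon\ell/K\}\le6\min\{K,\sqrt{\epsilon\ell}\}.$$

Given the walk, each box has mean content at most $9\Delta$. Therefore

$$o(\ell)\le54\min\{\Delta K,\ \delta\sqrt\ell\}\le54\,\delta\min\{300\sqrt\Lambda,\ \sqrt\ell\}.$$

This is (12). As the bound is uniform in $\ell$, it also shows that all delays are finite. ∎

*Theorem 2.* Take $\delta=\min(1,\Phi)/(3c_2)$. We check that (12) implies $o\le\omega$. If $\Lambda<1$, then $o(\ell)\le c_2\delta\le1$. Otherwise put $L=\min(\ell,\lfloor\Lambda\rfloor)$. Then $\sigma\sqrt{L/n}\le\delta\le\Phi/2$, so (6) gives

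$$\omega(\ell)\geq\omega(L)\geq\Phi\sqrt L/2\geq c_2\delta\sqrt{2L}\geq o(\ell).$$

*Theorem 3.* Insert (12) in (8), or use $\mathrm ED=\lim_\ell o(\ell)$ if $q=1$. Up to a constant depending on $q$, the moment $\mathrm ED^q$ is at most

$$\delta\Lambda^{q-1/2}\ \ (q>1/2),\qquad\delta\log(2n)\ \ (q=1/2),\qquad\delta\ \ (q<1/2).$$

In the first case, $\mathrm ED^q\le\tau^q$ holds as soon as $\delta$ is at most a small multiple of either $\tau^qn^{1/2-q}$ or $\sqrt\tau(\sigma^2/n)^{(2q-1)/(4q)}$. In the other two cases, small multiples of $\sqrt\tau/\log(2n)$ and of $1$ suffice. Apply Lemma 3 with the largest such $\delta\le1$. ∎

## 4 Examples

### 4.1 Least Squares on Long Windows

For bounded delays, the simple method (3) already has the optimal exponent. Fix the law of $(x,y)$ and let $D\le\tau$. Assume that the input channels sum to one and that $\mathbf G_{\mathrm c}=\mathrm E[\mathbf a\mathbf a^{\mathrm T}]$ is invertible.

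**Proposition 1** *With $L=\lfloor\sqrt T\rfloor$ disjoint windows of length $L$, the solution of (3) satisfies $\|\hat{\mathbf C}-\mathbf C_{\mathrm c}\|_\mu=O_P(T^{-1/4})$.*

*Proof.* Put $\mathbf e_t=\mathbf u_t-\mathbf C_{\mathrm c}\mathbf a_t$. Then $\mathrm E[\mathbf e\mathbf a^{\mathrm T}]=0$, and $\mathrm E\mathbf e=0$ because the channels sum to one. We can write $\bar{\mathbf u}_I=\mathbf C_{\mathrm c}\bar{\mathbf a}_I+\bar{\mathbf e}_I+\mathbf d_I$, where $\|\mathbf d_I\|\le2\tau$ and $\mathrm E[\bar{\mathbf e}_I\bar{\mathbf a}_I^{\mathrm T}]=0$.

Let $\mathbf G=\mathrm E[\bar{\mathbf a}_I\bar{\mathbf a}_I^{\mathrm T}]\succeq L\mathbf G_{\mathrm c}$ and $\mathbf b_I=\mathbf G^{-1/2}\bar{\mathbf a}_I$. The mean of $\mathbf b_I$ has norm at most one, and its centered part is a sum of $L$ independent vectors of size $O(L^{-1/2})$. Thus $\mathrm E\|\mathbf b_I\|^4=O(1)$. Similarly, $\mathrm E\|\bar{\mathbf e}_I\|^4=O(L^2)$. The normal equations are

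$$(\hat{\mathbf C}-\mathbf C_{\mathrm c})\,\mathbf G^{1/2}\operatorname{avg}_I\mathbf b_I\mathbf b_I^{\mathrm T}=\operatorname{avg}_I\bar{\mathbf e}_I\mathbf b_I^{\mathrm T}+\operatorname{avg}_I\mathbf d_I\mathbf b_I^{\mathrm T}.$$

The average on the left tends to the identity in probability. The first average on the right has $L$ independent centered terms of variance $O(L)$, and the second has bounded expected norm. Hence $(\hat{\mathbf C}-\mathbf C_{\mathrm c})\mathbf G^{1/2}=O_P(1)$, and the error is $O_P(L^{-1/2})$. ∎

### 4.2 A Smooth Reward Function

Let the actions be uniform on $[0,1]^d$, and let action $x$ earn a fixed reward with probability $f(x)$. Assume that $f$ lies in the unit Hölder ball of smoothness $\beta>0$. Without delays, the classical minimax error in $L^2$ is of order $T^{-\beta/(2\beta+d)}$.

**Proposition 2** *With delays $D\le1$, the minimax error in $L^2$ is of order $T^{-\beta/(4\beta+d)}$, with constants depending on $\beta$ and $d$.*

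*Proof.* Divide the cube into $J\asymp T^{d/(4\beta+d)}$ equal cubes, so that $J^{-\beta/d}\asymp(J/T)^{1/4}$. For the upper bound, take as channels a basis of the piecewise polynomials of degree $\lfloor\beta\rfloor$. The approximation error is $O(J^{-\beta/d})$, and Theorem 1 bounds the estimation error.

For the lower bound, place in cube $j$ a rescaled copy $\psi_j$ of a fixed smooth bump with integral zero and supremum norm one. Let $f_\theta=\frac12+\frac\Delta2\sum_j\theta_j\psi_j$ with $\Delta=c(J/T)^{1/4}$. For small $c$, these functions lie in the Hölder ball. Generate the reward through a hidden sign $s_t=\pm1$ with conditional mean $\sum_j\theta_j\psi_j(x_t)$.

These signs are i.i.d. and symmetric, so the queue of Sect. 3.5 applies. It gives $\mathrm{KL}(P_\theta\|P_0)\le4TA^2\Delta^4\le J/8$ for small $c$. Since $\|f_\theta-f_{\theta'}\|\asymp\Delta\sqrt{H(\theta,\theta')}$, the proof of Lemma 2 gives an error of order at least $\Delta$. ∎

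## 5 Conclusions

We have determined the minimax error of learning a channel mapping from random actions and anonymously delayed rewards. Dependence among the delays halves the exponent of convergence, even when no reward waits more than one step. Grouping the data into windows, as proposed in [8], remains optimal if the windows grow with the amount of data and are combined robustly. Learning breaks down when the number of outliers reaches the square root of the window length.

The results concern the worst case, and no attempt has been made to optimize the constants. The estimator for unbounded delays takes time exponential in the number of channels. Whether (6) can be attained in polynomial time is left open.
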